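\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\vpsi}{\bm{\psi}}

\title{A Short Proof of the Characterization of Persistent Minimizers
in Tensor Methods with Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive regularization methods of order $p$ (AR$p$) compute their steps by
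minimizing a regularized Taylor polynomial. Cartis, Hauser, Liu, Welzel and Zhu
[arXiv:2501.00404] call a local minimizer of this model persistent if it can be
followed continuously as the regularization parameter grows to infinity. Their
main theorem locates the persistent minimizers in one dimension and underlies
their pre-rejection technique. We give a short, self-contained proof by passing
to the reciprocal of the step. In this variable, the persistent minimizers form
the final stretch on which a single polynomial is positive and increasing. The
proof needs neither second-order optimality conditions nor a convergence theorem
for minimizer curves. It also removes the simple-root hypothesis and decides the
endpoint that the original statement leaves open. Short proofs of the two
accompanying multivariate theorems are included.
\end{abstract}

\section{Introduction}

To minimize a smooth, possibly nonconvex function $f\colon\R^d\to\R$, the AR$p$
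method \cite{BGMST,CGT} repeatedly looks for a local minimizer of a model
\begin{equation}\label{eq:model}
  m_\sigma(\vs)=t(\vs)+\frac{\sigma}{p+1}\norm{\vs}^{p+1},
\end{equation}
in which $t$ is the $p$th-order Taylor polynomial of $f$ at the current iterate.
After a failed step, the parameter $\sigma$ is raised and the model is minimized
again. Some local minimizers then move continuously towards the origin, while
others cease to exist. Cartis, Hauser, Liu, Welzel and Zhu \cite{CHLWZ} named
these two kinds \emph{persistent} and \emph{transient}. They showed that for
$d=1$ the two can be told apart from the roots of two polynomials
\cite[Theorem~4.7]{CHLWZ}, and they apply this test along the trial step to save
evaluations of $f$. Our aim is a simpler proof of that theorem. The idea is
already visible in their running example.

\begin{example}\label{ex:intro}
Let $p=3$ and $t(\alpha)=-10\alpha^3+12\alpha^2-5\alpha$. The point $\alpha=1/u$
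is stationary for $m_\sigma$ precisely when
\[
  \sigma=q(u):=5u^3-24u^2+30u,
\]
and it is a local minimizer when $q$ is increasing through $u$. The cubic $q$ is
positive exactly for $u>0$. It has a local maximum at $u_-=(8-\sqrt{14})/5$ and a
local minimum at $u_+=(8+\sqrt{14})/5$. The rising stretch $(0,u_-)$ stops at
height $q(u_-)\approx 11.23$, so it gives transient minimizers. The stretch
$(u_+,\infty)$ rises for ever and gives the persistent ones,
$0<\alpha<1/u_+\approx0.426$.
\end{example}

\paragraph{Existing literature}
The worst-case complexity of AR$p$ was established in \cite{BGMST}, and
\cite{CGT} gives a full account of the theory. Birgin et al.\ \cite{BGMS}
implemented the case $p=3$, discarding steps that are too long or promise too
much decrease. Welzel et al.\ \cite{WLHC} showed that the choice among the local
minimizers of \eqref{eq:model} affects the local rate of convergence.

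The only earlier proof of the one-dimensional theorem that we know is the one in
\cite{CHLWZ}. It first shows, as a separate theorem, that persistent curves
converge to the origin. It then eliminates $\sigma$ from the second-order
necessary conditions and uses the resulting inequalities to find two gaps in the
set of minimizers, one to the left of the origin and one beyond the first root.
The second gap requires that root to be simple. Finally, it constructs the
persistent curve by inverting $\alpha\mapsto-t'(\alpha)/\alpha^p$, treating
bounded and unbounded intervals in turn.

We keep this last idea, of solving for $\sigma$ and inverting. What changes is
the variable, and with it the argument that no other point is persistent. The
reciprocal of the step length is itself a familiar device in trust-region secular
equations \cite{MS}. For $p=2$ in several variables, we borrow the convex
reformulation in squared coordinates from Ben-Tal and Teboulle \cite{BT} and
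Hsia, Sheu and Yuan \cite[Section~2]{HSY}.

\paragraph{Contributions}
The map $\alpha\mapsto\sigma$ has a pole at the origin. In terms of $u=1/\alpha$
it becomes a continuous function on the whole line, running from $-\infty$ to
$+\infty$. Negative steps and overly long steps then lie on the same side of a
single point, and the intermediate value theorem excludes them together. This
leads to the following.
\begin{itemize}
  \item We determine the set of persistent minimizers of every univariate model
  with $t'(0)\ne0$ (Theorem~\ref{thm:main} and Remark~\ref{rem:sign}), using only
  the definitions and elementary calculus. This contains
  \cite[Theorem~4.7]{CHLWZ}, allows multiple roots, and shows that the endpoint
  is never included.
  \item We reprove the persistence of global AR$2$ minimizers for $\sigma>0$
  \cite[Theorem~4.6]{CHLWZ}, without the characterization of global minimizers
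  \cite[Theorem~8.2.8]{CGT} and without a separate construction for the hard
  case. We also note why $\sigma=0$ must be left out of that statement.
\end{itemize}

\paragraph{Structure of the paper}
Section~\ref{sec:curves} recalls the terminology and states the two multivariate
theorems, whose proofs are in Appendix~\ref{sec:proofs}. Section~\ref{sec:oned}
proves the main theorem and does not depend on either of them.

\paragraph{Notation and definitions}
Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean norm.
Throughout, $p\ge1$ is an integer and $t$ is a real polynomial of degree at most
$p$ with $\nabla t(\vo)\ne\vo$. When $d=1$ the step is written $\alpha$. We use
the convention $1/\infty=0$. Results of \cite{CHLWZ} are numbered as in its
version of December 2025.

\section{Minimizer curves and persistence}\label{sec:curves}

The following notions are those of \cite[Section~4.2]{CHLWZ}.

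\begin{definition}[Regularized minimizers and their curves]
A point is a \emph{regularized minimizer} of $t$ if it locally minimizes
$m_\sigma$ for at least one $\sigma>0$. A \emph{minimizer curve} is a continuous
choice $\vpsi(\sigma)$ of a local minimizer of $m_\sigma$, with $\sigma$ ranging
over an interval $I\subset[0,\infty)$. It is \emph{maximal} if no minimizer curve
on a larger interval extends it.
\end{definition}

\begin{definition}[Persistence]
A maximal minimizer curve is \emph{persistent} if $I$ is unbounded, and
\emph{globally persistent} if $I\supset(0,\infty)$. The regularized minimizers
found on persistent curves are called \emph{persistent}, and the remaining ones
\emph{transient}.
\end{definition}

Since $\nabla m_\sigma(\vs)=\nabla t(\vs)+\sigma\norm{\vs}^{p-1}\vs$, the origin
is never stationary, and any other point is stationary for at most one $\sigma$.
Also, every minimizer curve has a maximal extension.\footnote{This is implicit in
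the definitions of \cite{CHLWZ}. The union of a chain of minimizer curves,
ordered by extension, is a minimizer curve, so Zorn's lemma applies.}
The persistent regularized minimizers are therefore the starting points
$\vpsi(\sigma_0)$ of minimizer curves on half-lines $[\sigma_0,\infty)$ with
$\sigma_0>0$.

The next two results hold in any dimension. They correspond to
\cite[Theorems~4.5 and~4.6]{CHLWZ}.

\begin{theorem}\label{thm:limit}
For a maximal minimizer curve $\vpsi\colon I\to\R^d$, each of these properties
implies the others:
\begin{enumerate}
  \item[(i)] the curve is persistent;
  \item[(ii)] the curve is persistent and tends to $\vo$ as $\sigma\to\infty$;
  \item[(iii)] the curve comes arbitrarily close to $\vo$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{sec:proof-limit}.
\end{proof}

\begin{theorem}\label{thm:ar2}
Let $p=2$ and $\sigma_0>0$, and let $\vs^*$ be a global minimizer of
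$m_{\sigma_0}$. There is a continuous $\vpsi\colon(0,\infty)\to\R^d$ with
$\vpsi(\sigma_0)=\vs^*$ such that $\vpsi(\sigma)$ globally minimizes $m_\sigma$
for every $\sigma>0$. In particular, $\vs^*$ is persistent.
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{sec:proof-ar2}.
\end{proof}

\begin{remark}
The wording of \cite[Theorem~4.6]{CHLWZ} also admits $\sigma_0=0$, but this value
has to be excluded. A minimizer of $t$ itself is stationary for no $\sigma>0$, so
it is not a regularized minimizer. It need not even lie on a persistent curve.
For $t(x,y)=x^2/2-x$, every stationary point with $\sigma>0$ has $y=0$, so no
persistent curve reaches the minimizer $(1,1)$ of $t$. The use of the theorem in
\cite{CHLWZ}, for an algorithm with $\sigma>0$, is unaffected.
\end{remark}

\section{Locating persistent minimizers in one dimension}\label{sec:oned}

Let $d=1$. The polynomials $t'(\alpha)$ and $t''(\alpha)\alpha-p\,t'(\alpha)$ are
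nonzero at the origin. They therefore have finitely many roots, and the number
$\alpha_*$ below is well defined.

\begin{theorem}\label{thm:main}
Suppose that $t'(0)<0$. Let $\alpha_*$ be the smallest $\alpha>0$ at which
$t'(\alpha)$ vanishes or $t''(\alpha)\alpha-p\,t'(\alpha)$ changes sign, with
$\alpha_*=\infty$ if there is none. Then the set of persistent regularized
minimizers of $t$ is $(0,\alpha_*)$.
\end{theorem}

\begin{proof}
Write $-t'(\alpha)=b_0+b_1\alpha+\dots+b_{p-1}\alpha^{p-1}$, where $b_0>0$, and put
\[
  q(u)=-u|u|^{p-1}\,t'(1/u),\qquad q(0)=0 .
\]
For $u\ge0$ this is the polynomial $b_0u^p+b_1u^{p-1}+\dots+b_{p-1}u$, and for
$u\le0$ it is $(-1)^{p-1}$ times that polynomial. Thus $q$ is continuous on $\R$
and $q(u)\to\pm\infty$ as $u\to\pm\infty$. By construction,
\begin{equation}\label{eq:factor}
  m_\sigma'(\alpha)=\alpha|\alpha|^{p-1}\bigl(\sigma-q(1/\alpha)\bigr)
  \qquad(\alpha\ne0).
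\end{equation}
For $\alpha>0$, differentiating $t'(\alpha)=-\alpha^pq(1/\alpha)$ gives
$t''(\alpha)\alpha-p\,t'(\alpha)=\alpha^{p-1}q'(1/\alpha)$. Hence
$u_*=1/\alpha_*$ is the largest $u\ge0$ at which $q$ vanishes or $q'$ changes sign.

\emph{Every point of $(0,\alpha_*)$ is persistent.}
On $(u_*,\infty)$ the polynomial $q$ increases strictly from
$\sigma_*=q(u_*)\ge0$ to $\infty$, so it has a continuous inverse there. By
\eqref{eq:factor}, $m_\sigma'$ passes from negative to positive at
$\psi_*(\sigma)=1/q^{-1}(\sigma)$. So $\psi_*$ is a minimizer curve on
$(\sigma_*,\infty)$, and its image is $(0,\alpha_*)$.

\emph{No other point is.}
Let $\psi$ be a minimizer curve on $[\sigma_0,\infty)$ with $\sigma_0>0$. As
$\psi$ never vanishes, $u(\sigma)=1/\psi(\sigma)$ is continuous, and
$q(u(\sigma))=\sigma$ by \eqref{eq:factor}. Since $q$ is bounded above on
$(-\infty,u_*]$, we have $u(\sigma)>u_*$ for large $\sigma$. Suppose that
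$u(\sigma)=u_*$ for some $\sigma$. Then $q(u_*)=\sigma>0$, so $u_*>0$ and $q'$
changes sign at $u_*$, necessarily from negative to positive. Hence $q>\sigma$
immediately on both sides of $u_*$. By \eqref{eq:factor}, $m_\sigma$ is then
strictly decreasing through its local minimizer $\psi(\sigma)$, which is
impossible. The intermediate value theorem now gives $u(\sigma_0)>u_*$, that is,
$\psi(\sigma_0)\in(0,\alpha_*)$.
\end{proof}

The theorem of Cartis et al.\ is a special case. In the second part below, their
statement places the persistent minimizers between $(0,\bar\alpha)$ and
$(0,\bar\alpha]$.

\begin{corollary}[{\cite[Theorem~4.7]{CHLWZ}}, with the endpoint decided]
\label{cor:original}
Suppose that $t'(0)<0$, and let $\mathcal R_+$ collect the positive roots of
$t'(\alpha)$ and of $t''(\alpha)\alpha-p\,t'(\alpha)$. When
$\mathcal R_+=\emptyset$, the set of persistent regularized minimizers is
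$(0,\infty)$. When $\bar\alpha=\min\mathcal R_+$ is a simple root of one of the
two polynomials, this set is $(0,\bar\alpha)$.
\end{corollary}
\begin{proof}
A finite $\alpha_*$ belongs to $\mathcal R_+$, and a polynomial changes sign at a
simple root. So $\alpha_*=\infty$ in the first case and $\alpha_*=\bar\alpha$ in
the second.
\end{proof}

We also recover \cite[Corollary~4.8]{CHLWZ}, which concerns the setting
$\alpha_*=\bar\alpha<\infty$ of the next statement.

\begin{corollary}\label{cor:global}
Suppose that $t'(0)<0$. A persistent curve is bounded if and only if
$\alpha_*<\infty$. It is globally persistent if and only if $\alpha_*=\infty$ or
$t'(\alpha_*)=0$.
\end{corollary}
\begin{proof}
By the proof of Theorem~\ref{thm:main}, a persistent curve $\psi$ satisfies
$1/\psi(\sigma)>u_*$ at each positive $\sigma$ in its domain. At these values,
$\sigma>\sigma_*$ and $\psi(\sigma)=\psi_*(\sigma)$. By maximality, the positive
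part of the domain is all of $(\sigma_*,\infty)$, and its image is
$(0,\alpha_*)$. Finally, $\sigma_*=q(1/\alpha_*)$ vanishes exactly in the two
cases listed.
\end{proof}

\begin{remark}\label{rem:sign}
The case $t'(0)>0$ reduces to the one above under the reflection
$\alpha\mapsto-\alpha$.
\end{remark}

\begin{remark}
Once multiple roots are allowed, $\alpha_*$ cannot be replaced by $\bar\alpha$.
For $p=3$ and $t(\alpha)=-\alpha^3+\tfrac32\alpha^2-\alpha$, the derivative $t'$
has no real root and $t''(\alpha)\alpha-3t'(\alpha)=3(1-\alpha)^2$. Thus
$\bar\alpha=1$, yet $q(u)=(u-1)^3+1$ is strictly increasing and every $\alpha>0$
is persistent.
\end{remark}

\begin{remark}
The polynomial $q$ also explains why the break in Example~\ref{ex:intro} requires
$p\ge3$. If all roots of $t'$ are real, then so are those of
$b_0u^p+\dots+b_{p-1}u$. Beyond its largest root, this polynomial is a product of
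positive increasing linear factors. That root is therefore $u_*$, so $\sigma_*=0$
and the persistent curve is globally persistent. For $p\le2$, the derivative $t'$
has no room for non-real roots.
\end{remark}

\section{Conclusions}

In one dimension, a step is a persistent minimizer exactly when its reciprocal
lies beyond the last zero and the last turning point of $q$. The proof uses one
factorization of $m_\sigma'$ and the intermediate value theorem, and requires no
genericity assumption. For exact subproblem solutions, the root test of
\cite{CHLWZ} thus classifies every univariate model with $t'(0)<0$ correctly
after two small changes: roots of $t''(\alpha)\alpha-p\,t'(\alpha)$ of even
multiplicity are skipped unless they are also roots of $t'$, and the endpoint is
left out. The argument relies on the ordering of the real line, and it does not
describe the persistent minimizers when $d\ge2$ and $p\ge3$.

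\begin{thebibliography}{9}

\bibitem{BT}
A.~Ben-Tal and M.~Teboulle.
Hidden convexity in some nonconvex quadratically constrained quadratic
programming. \emph{Math. Program.} 72 (1996), 51--63.

\bibitem{BGMS}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez and S.~A. Santos.
On the use of third-order models with fourth-order regularization for
unconstrained optimization. \emph{Optim. Lett.} 14 (2020), 815--838.

\bibitem{BGMST}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint.
Worst-case evaluation complexity for unconstrained nonlinear optimization using
high-order regularized models. \emph{Math. Program.} 163 (2017), 359--368.

\bibitem{CGT}
C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization: Theory,
Computation and Perspectives}. SIAM, 2022.

\bibitem{CHLWZ}
C.~Cartis, R.~Hauser, Y.~Liu, K.~Welzel and W.~Zhu.
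Efficient implementation of third-order tensor methods with adaptive
regularization for unconstrained optimization. arXiv:2501.00404, 2025.

\bibitem{HSY}
Y.~Hsia, R.-L. Sheu and Y.~Yuan.
On the $p$-regularized trust region subproblem. arXiv:1409.4665, 2014.

\bibitem{MS}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4 (1983),
553--572.

\bibitem{WLHC}
K.~Welzel, Y.~Liu, R.~A. Hauser and C.~Cartis.
Local convergence of adaptively regularized tensor methods.
arXiv:2510.25643, 2025.

\end{thebibliography}

\appendix

\section{Proofs of the multivariate theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:proof-limit}

This is the argument of \cite{CHLWZ} in condensed form, included for completeness.

\begin{proof}
Stationarity and the bound on the degree of $t$ give a constant $C$ with
\[
  \sigma\norm{\vpsi(\sigma)}^p=\norm{\nabla t(\vpsi(\sigma))}
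  \le C\bigl(1+\norm{\vpsi(\sigma)}^p\bigr)\qquad(\sigma\in I).
\]
Hence $\norm{\vpsi(\sigma)}^p\le C/(\sigma-C)$ for $\sigma>C$, so (i) implies
(ii). Plainly (ii) implies (iii). If $\vpsi(\sigma_n)\to\vo$, then
$\sigma_n\norm{\vpsi(\sigma_n)}^p\to\norm{\nabla t(\vo)}>0$. This forces
$\sigma_n\to\infty$, so (iii) implies (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar2}}\label{sec:proof-ar2}

We use the squared coordinates of \cite{BT,HSY}, but with one coordinate for each
eigenspace. This makes the minimizer unique, and uniqueness yields continuity.

\begin{proof}
Dropping a constant, write
$t(\vs)=\vg^\top\vs+\frac12\vs^\top\mathbf H\vs$ with $\mathbf H$ symmetric. Let
$\lambda_1<\dots<\lambda_k$ be the distinct eigenvalues of $\mathbf H$, and let
$\vg_j$, $\vs_j$ and $\vs^*_j$ denote components in the $j$th eigenspace.
Replacing $\vs_j$ by a vector of the same length in that eigenspace changes only
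the term $\vg_j^\top\vs_j$ of the model. By the Cauchy--Schwarz inequality,
$\vs^*_j$ is thus a nonnegative multiple of $-\vg_j$ whenever $\vg_j\ne\vo$. So
each eigenspace contains a unit vector $\ve_j$ with $\vg_j=-\norm{\vg_j}\ve_j$
and $\vs^*_j=\norm{\vs^*_j}\ve_j$. For $\vy\in[0,\infty)^k$, put
$\vs(\vy)=\sum_j\sqrt{y_j}\,\ve_j$ and
\[
  F_\sigma(\vy)=m_\sigma(\vs(\vy))
  =\sum_j\Bigl(\frac{\lambda_j}{2}\,y_j-\norm{\vg_j}\sqrt{y_j}\Bigr)
   +\frac\sigma3\Bigl(\sum_jy_j\Bigr)^{3/2}.
\]
Cauchy--Schwarz also gives
$m_\sigma(\vs)\ge F_\sigma(\norm{\vs_1}^2,\dots,\norm{\vs_k}^2)$ for all $\vs$.
Hence $\vs(\cdot)$ sends minimizers of $F_\sigma$ to global minimizers of
$m_\sigma$, and $\vs^*$ is the image of a minimizer of $F_{\sigma_0}$.

For $\sigma>0$, the function $F_\sigma$ is coercive and each of its terms is
convex. By strict convexity of $x\mapsto x^{3/2}$ and $x\mapsto-\sqrt x$, all its
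minimizers share the sum $\sum_jy_j$ and every $y_j$ with $\vg_j\ne\vo$. Among
the indices with $\vg_j=\vo$, only the smallest can have $y_j>0$ at a minimizer,
because moving weight to it from the others lowers $F_\sigma$. That coordinate is
then fixed by the sum. So $F_\sigma$ has exactly one minimizer $\vy(\sigma)$.

Let $\sigma_n\to\sigma>0$. For large $n$, the points $\vy(\sigma_n)$ lie in the
compact set $\{F_{\sigma/2}\le0\}$. Each of their limit points minimizes
$F_\sigma$, by joint continuity of $F$, and so equals $\vy(\sigma)$. Therefore
$\vy(\cdot)$ is continuous, and $\vpsi(\sigma)=\vs(\vy(\sigma))$ is the required
curve.
\end{proof}

\end{document}
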